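\documentclass[11pt]{amsart}
\usepackage[letterpaper,top=3.5cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\post}{\rho_{\rm post}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bth}{\bm{\theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

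\begin{document}
\title[Sampling in Unknown Coordinates]{The Cost of Sampling in Unknown Coordinates: Exact Minimax Error and Query Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sampling, Fisher-Rao gradient flow, affine invariance, query complexity, importance resampling, Rosenbrock density.}

\begin{abstract}
The Fisher-Rao gradient flow of the Kullback--Leibler divergence converges at the same rate in every smooth coordinate system. We ask whether an algorithm can have a cost with the same property. A sampler receives $J$ draws from the initial density and makes $Q$ adaptive, exact evaluations of the initial density, the target density and their derivatives. It need not be invariant, continuous or efficient. In unknown coordinates, the two densities equal a known pair $(\mu,\pi)$.

If the change of coordinates is affine, then $d+1$ draws suffice to drive the worst-case error to zero as $Q\to\infty$. If it ranges over any strictly larger group of diffeomorphisms of $\R^d$, $d\ge2$, we prove that the minimax total variation error is exactly
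\[
\sup_A\bigl\{\pi(A)-1+(1-\mu(A))^J\bigr\}
\]
for every $Q$. This is the error of the best rule that returns one of the initial draws. Thus, once a single Rosenbrock map is adjoined to the affine group, moving the particles gains nothing in the worst case, and the number of draws required can jump from $d+1$ to exponential in $d$.

Two explicit families make the obstruction quantitative. Targets built from $r$ polynomial coupling layers of sufficient degree require at least $r$ evaluations to beat resampling. For arbitrarily small $C^s$ perturbations of the Rosenbrock ridge with stiffness $\lambda$, the minimax error falls from the resampling value to zero at $(1+o(1))\log\log\lambda/\log s$ evaluations.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Context}
Let $\post$ be a density on $\R^d$ that we wish to sample, and let $\rho_0$ be one that we can sample. The Fisher-Rao gradient flow of the Kullback--Leibler (KL) divergence joins them by the curve
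\begin{equation}\label{eq:FR}
\rho_t\propto\rho_0^{\,e^{-t}}\,\post^{\,1-e^{-t}}.
\end{equation}
Applying one diffeomorphism to both densities leaves $\mathrm{KL}[\rho_t\Vert\post]$ unchanged. Chen, Huang, Huang, Reich and Stuart \cite{source} trace the target-independent convergence rate of \eqref{eq:FR} to this invariance. Since \eqref{eq:FR} is hard to simulate with particles, they weaken the requirement to affine invariance and construct Wasserstein and Stein flows that meet it. In their experiments these flows are unaffected by linear anisotropy. They do slow down on the Rosenbrock density, which is Gaussian in the coordinates
\begin{equation}\label{eq:rosen}
\mathsf R(\theta)=\bigl(\theta^{(1)},\ \theta^{(2)}-(\theta^{(1)})^2,\ \theta^{(3)},\dots,\theta^{(d)}\bigr).
\end{equation}
The authors suggest that other invariances or approximations might handle such targets \cite[Sections 5.5 and 6.1]{source}.

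The practical benefit of an invariance is that one computational budget works in a whole family of coordinate systems. An algorithm might obtain this benefit without being invariant, for example by learning the coordinates as it runs. We therefore ask for which groups of coordinate changes \emph{any} algorithm can obtain it, and at what price.

\subsection{Literature Review}

\subsubsection{Gradient Flows and Invariance}
Convergence of \eqref{eq:FR} is studied in \cite{LLN,LSW,source,companion}. Particle methods for it, or for its reparametrization in time, use birth-death dynamics \cite{LLN,LSW} or kernel-based transport \cite{MM}. Affine invariant samplers include those of \cite{GW,ALDI,Chen25}; the last of these papers also discusses the difficulty of implementing diffeomorphism invariant dynamics. Affine invariant convergence guarantees for non-Gaussian targets were obtained recently in \cite{AIL,AIFR}. We show that guarantees of this uniform kind cannot be extended to a larger group by any implementable method, beyond what resampling already provides.

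\subsubsection{Lower Bounds for Sampling}
Chatterjee and Diaconis \cite{CD} showed that importance sampling typically needs about $e^{\mathrm{KL}}$ draws. The closest work to ours is that of Block and Polyanskiy \cite{BP}. They determine, up to logarithmic factors, how many draws an algorithm needs when it is \emph{required} to return one of them. We allow the algorithm to move anywhere and to evaluate derivatives of any fixed order, and we prove that the optimal error is unchanged.

Query lower bounds for log-concave sampling appear in \cite{Chewi1,Chewi2}. There the algorithm has no initial draws and must find the scale and orientation of the target. In our model the initial draws remove that affine difficulty (Proposition \ref{prop:upper}), and we measure the cost that remains.

\subsubsection{Techniques}
Generating vector fields and diffeomorphisms from shears goes back to Anders\'en and Lempert \cite{A,AL}; see \cite{Turaev} for real diffeomorphisms. Edo \cite{Edo} showed that closed groups of polynomial automorphisms strictly containing the affine group contain all tame automorphisms. Related controllability results are in \cite{CLLS,AK}. Our Lemma \ref{lem:lie} is a smooth version of these arguments.

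Simulating a random oracle by coupling layers is the idea behind the Luby--Rackoff construction \cite{LR}. The ordering argument for Theorem \ref{thm:depth} adapts one of Dodis and Puniya \cite{DP} to real numbers, and the parameter count in that theorem follows Sontag \cite{Sontag}. The doubly logarithmic threshold in Theorem \ref{thm:stiff} has the same origin as the lower bounds for Newton-type methods \cite{NY,ASS}.

\subsection{Our Contributions}
\begin{itemize}
\item We compute the minimax error exactly, for every pair of reference densities, every budget, and every group of diffeomorphisms strictly containing the affine group. It does not depend on the number of evaluations (Theorem \ref{thm:main}).
\item We construct explicit hard targets from polynomial coupling layers. For $d\ge3$ they involve only polynomially many copies of \eqref{eq:rosen} (Theorem \ref{thm:depth} and Corollary \ref{cor:words}).
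\item We find the threshold in the number of evaluations, with its leading constant, for small perturbations of the Rosenbrock density (Theorem \ref{thm:stiff}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:model} sets up the model and gives two upper bounds. Section \ref{sec:main} states the main theorem, and Section \ref{sec:explicit} treats the explicit families. Section \ref{sec:conc} concludes. All proofs are in the three appendices.

\section{Sampling in Unknown Coordinates}\label{sec:model}

In this section we define the class of algorithms and their worst-case error, and we record what two simple algorithms achieve.

\subsection{The Model}
Throughout, $d\ge2$, diffeomorphisms are $C^\infty$, and $\Aff$ is the group of invertible affine maps of $\R^d$. Fix smooth positive probability densities $\mu$ and $\pi$ on $\R^d$. A diffeomorphism $T$ defines the sampling problem
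\begin{equation}\label{eq:problem}
\rho_0^T(\theta)=\mu(T(\theta))\,|\det DT(\theta)|,\qquad
\post^T(\theta)=\pi(T(\theta))\,|\det DT(\theta)|.
\end{equation}
The flow \eqref{eq:FR} converges identically on all of these problems.

\begin{definition}[Sampler]\label{def:sampler}
Let $J\ge1$ and $Q,k\ge0$ be integers, and put $n=J+Q+1$. A \emph{sampler with budget $(J,Q,k)$} receives independent draws $\theta_1,\dots,\theta_J$ from $\rho_0^T$ and an independent random seed. It then chooses $\theta_{J+1},\dots,\theta_n$ in turn and returns $\hat\theta=\theta_n$. Each new point is a Borel function of the seed, the earlier points, and the derivatives of orders $0,\dots,k$ of $\rho_0^T$ and $\post^T$ at the earlier points.

The \emph{minimax error} over a set $\F$ of diffeomorphisms is
\[
\err(\F;J,Q,k)=\inf_{\text{samplers}}\ \sup_{T\in\F}\ \mathrm{TV}\bigl(\mathrm{Law}(\hat\theta),\post^T\bigr).
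\]
The sampler may depend on $\mu$, $\pi$ and $\F$, but not on $T$.
\end{definition}

\begin{remark}
The definition covers time discretizations of the interacting particle systems in \cite{source}, with a randomly chosen final particle as output. It also covers sequential Monte Carlo, adaptive MCMC, and methods that fit a transport map to the evaluated points. The number $J$ counts only the draws from $\rho_0^T$; the sampler may create further particles. It is even given the normalization constants.
\end{remark}

\subsection{Two Upper Bounds}
Define the \emph{resampling error}
\begin{equation}\label{eq:eJ}
e_J=e_J(\mu,\pi)=\sup_{A\subseteq\R^d\ \mathrm{Borel}}\bigl\{\pi(A)-1+(1-\mu(A))^J\bigr\}.
\end{equation}
Some initial draw has $T(\theta_i)\in A$ with probability $1-(1-\mu(A))^J$. Hence a sampler that always returns an initial draw has error at least $e_J$.

\begin{proposition}\label{prop:upper}
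\begin{enumerate}
\item[(i)] For every $\F$, $\err(\F;J,0,0)\le e_J$.
\item[(ii)] $\err(\Aff;d+1,Q,0)\to0$ as $Q\to\infty$.
\end{enumerate}
\end{proposition}

Both parts use standard tools, the first being an application of Strassen's theorem. The proof is in Appendix \ref{app:upper}.

Our running example is the Gaussian pair
\begin{equation}\label{eq:gauss}
\mu=\N(0,I),\qquad \pi=\N\bigl((m,0,\dots,0),I\bigr),\qquad m>0.
\end{equation}
By the Neyman--Pearson lemma, half-spaces $\{z^{(1)}\ge c\}$ suffice in \eqref{eq:eJ}. Writing $\Phi$ for the standard normal distribution function, and taking $c=m$ for the inequality, we get
\begin{equation}\label{eq:eJgauss}
e_J=\sup_{c\in\R}\bigl\{\Phi(c)^J-\Phi(c-m)\bigr\}\ \ge\ \tfrac12\bigl(1-Je^{-m^2/2}\bigr).
\end{equation}

\section{Groups Larger than the Affine Group}\label{sec:main}

Our main result is that the first bound of Proposition \ref{prop:upper} is an equality for every group beyond $\Aff$, however many evaluations are allowed.

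\begin{theorem}\label{thm:main}
Let $G$ be a group of diffeomorphisms of $\R^d$ that contains $\Aff$ and at least one non-affine map. For all smooth positive probability densities $\mu,\pi$ and every budget $(J,Q,k)$,
\[
\err(G;J,Q,k)=e_J(\mu,\pi).
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. The group need not be closed. For example, it may be the group generated by $\Aff$ and the single map \eqref{eq:rosen}, which consists of polynomial maps with constant Jacobian determinant.

To see the size of the effect, take \eqref{eq:gauss} with $m^2=d$. The flow \eqref{eq:FR} has $\mathrm{KL}[\rho_t\Vert\post]=\frac d2e^{-2t}$ for every $T$, so it is accurate after time $O(\log d)$. Over $\Aff$, a sampler with $d+1$ draws can reach any accuracy. Over any larger group, \eqref{eq:eJgauss} shows that error $1/4$ requires
\[
J\ge\tfrac12e^{d/2},
\]
whatever the values of $Q$ and $k$.

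\begin{remark}
The theorem extends to samplers that make a random number of evaluations, with mean at most $\bar Q$ for every $T\in G$. Stopping such a sampler after $Q$ evaluations changes its error by at most $\bar Q/Q$, and $Q$ is arbitrary.
\end{remark}

\begin{remark}
It is not enough to construct hard smooth problems and approximate them within $G$. Evaluations are exact, and a single value at a generic point identifies any member of a countable family of analytic densities. The proof deals with this in three steps. First, $G$ approximates all volume-preserving coupling layers. Second, random layers imitate, in distribution, an oracle whose answers at distinct points are independent. Third, a small random perturbation inside $G$ hides the approximation errors from an adaptive observer. The resulting hard map $T$ depends on the sampler.
\end{remark}

\section{Explicit Targets of Rosenbrock Type}\label{sec:explicit}

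Theorem \ref{thm:main} does not say how complicated the hard maps must be. In this section we give two explicit families for the pair \eqref{eq:gauss}. In both, the target concentrates near a curved ridge of width of order $\lambda^{-1/2}$, and one random choice of $T$ defeats all samplers with the given budget.

\subsection{Dependence on Depth}
Given real polynomials $p_1,\dots,p_r$ of degree at most $D$, define
\begin{equation}\label{eq:feistel}
a^0=\theta^{(1)},\qquad a^1=\theta^{(2)},\qquad a^{j+1}=a^{j-1}+p_j(a^j)\quad(1\le j\le r),
\end{equation}
where superscripts are indices. Let $\mathcal C_{r,D}(\lambda)$ be the set of the resulting diffeomorphisms
\[
T(\theta)=\bigl(a^r,\ \sqrt\lambda\,a^{r+1},\ \theta^{(3)},\dots,\theta^{(d)}\bigr).
\]
Up to the order of the variables, the case $r=1$, $D=2$ contains the Rosenbrock density.

\begin{theorem}\label{thm:depth}
Let $\mu,\pi$ be given by \eqref{eq:gauss}.
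\begin{enumerate}
\item[(i)] If $Q<r$ and $D\ge(k+1)(J+Q)$, then $\err(\mathcal C_{r,D}(\lambda);J,Q,k)\to e_J$ as $\lambda\to\infty$.
\item[(ii)] If $Q>2r(D+1)$, then $\err(\mathcal C_{r,D}(\lambda);J,Q,k)=0$ for every $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:words}
Let $d\ge3$, and let $\mathcal W_N$ consist of the compositions of invertible affine maps and at most $N$ copies of $\mathsf R$. For the pair \eqref{eq:gauss},
\[
\err(\mathcal W_N;J,Q,k)=e_J\qquad\text{whenever}\quad N\ge16(k+1)^3(J+Q)^4.
\]
\end{corollary}

The proofs are in Appendices \ref{app:depth} and \ref{app:words}.

\subsection{Dependence on Stiffness}
We now keep the shape of the ridge under control and let only $\lambda$ grow, as in the experiments of \cite{source}. Let $d=2$, let $s\ge2$ be an integer, and let $\gamma\in(0,\frac12]$. Denote by $\mathcal R_{s,\gamma}(\lambda)$ the set of diffeomorphisms
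\begin{equation}\label{eq:ridge}
T(\theta)=\bigl(\theta^{(1)},\sqrt\lambda\,g(\theta)\bigr),\qquad
g(\theta)=\theta^{(2)}-(\theta^{(1)})^2-f(\theta),
\end{equation}
where $f\in C^\infty(\R^2)$ and all partial derivatives of $f$ of orders $0,\dots,s$ are bounded by $\gamma$ in absolute value.

\begin{theorem}\label{thm:stiff}
Let $\mu,\pi$ be given by \eqref{eq:gauss}. Fix $s$, $\gamma$, $J$ and $k$, let $Q$ depend on $\lambda$, and put
\[
L=\frac{\log\log\lambda}{\log s}.
\]
As $\lambda\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $Q\le L-\log L$, then $\err(\mathcal R_{s,\gamma}(\lambda);J,Q,k)\to e_J$.
\item[(ii)] If $Q\ge L+\log L$ and $k\ge s-1$, then $\err(\mathcal R_{s,\gamma}(\lambda);J,Q,k)\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:stiff}. Affine stiffness can be removed entirely, by Proposition \ref{prop:upper}(ii). Theorem \ref{thm:stiff} shows that the stiffness of a slightly unknown curved ridge cannot. It also shows that the unavoidable dependence on $\lambda$ is very mild.

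\section{Conclusions}\label{sec:conc}

\subsection{Summary}
The Fisher-Rao flow has the same convergence time in all coordinates. An algorithm can have a uniform cost over a group larger than $\Aff$ only by drawing as many particles as optimal resampling does. A guarantee that improves on resampling over such a group must therefore depend on the complexity of the coordinate change. Theorems \ref{thm:depth} and \ref{thm:stiff} bound this dependence for two measures of complexity.

These are worst-case statements, and the explicit lower bounds use very large $\lambda$. They leave room for nonlinear preconditioning to be useful on particular problems.

\subsection{Open Technical Problems}
\begin{enumerate}
\item For $D\ge(k+1)(J+r)$, Theorem \ref{thm:depth} places the number of evaluations needed to beat resampling between $r$ and $2r(D+1)+1$. We have not closed this gap, and we do not expect the exponent $4$ in Corollary \ref{cor:words} to be optimal.
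\item Which groups that do not contain $\Aff$ satisfy the conclusion of Theorem \ref{thm:main}?
\item What is the minimax error over volume-preserving maps with a prescribed bi-Lipschitz constant?
\end{enumerate}

\appendix

\section{Proof of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
(i) Put $w=\pi/\mu$. The sampler observes the weights
\[
v_i=\post^T(\theta_i)/\rho_0^T(\theta_i)=w(T(\theta_i)),
\]
whose joint law does not depend on $T$. Let $v$ have the law of $w$ under $\pi$.

Strassen's theorem \cite[Theorem 1.27]{Villani} concerns random elements $X,X'$ of Polish spaces and a closed relation $\sim$. It states that the minimum of $\Prob(X\not\sim X')$ over all couplings equals
\[
\sup_{B\ \mathrm{closed}}\bigl\{\Prob(X\in B)-\Prob(x\sim X'\text{ for some }x\in B)\bigr\}.
\]
It therefore gives a coupling of $v$ and $(v_1,\dots,v_J)$ with $\Prob(v\notin\{v_1,\dots,v_J\})\le e_J$.

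The sampler draws $v$ from its conditional law given the weights. It returns the first $\theta_i$ with $v_i=v$, or $\theta_1$ if there is none. Given $(v,v_1,\dots,v_J)$, the point $T(\theta_i)$ has law $\mu(\,\cdot\mid w=v_i)$. Moreover $\pi=\E[\mu(\,\cdot\mid w=v)]$. Hence the law of $T(\hat\theta)$ is within $e_J$ of $\pi$.

(ii) Let $B$ be the affine map sending the origin and the standard basis vectors to $\theta_1,\dots,\theta_{d+1}$. It is almost surely invertible. Let $\xi_1,\dots,\xi_Q$ be independent with standard Gaussian density $\phi$, and put
\[
W(\xi)=\post^T(B(\xi))\,|\det DB|/\phi(\xi).
\]
Return $B(\xi_i)$ with probability proportional to $W(\xi_i)$. Given $B$, the selected $\xi_i$ has density
\[
\phi(\xi)W(\xi)\,\E\Bigl[\frac{Q}{W(\xi)+W(\xi_2)+\dots+W(\xi_Q)}\Bigr].
\]
By the law of large numbers and Fatou's lemma, the lower limit as $Q\to\infty$ is at least $\phi W$. Since $\phi W$ is a probability density, the convergence holds in $L^1$. Dominated convergence in $B$ shows that the error tends to zero. For affine $T$, the law of $T\circ B$ does not depend on $T$, and so neither does the error.
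\end{proof}

\section{Proof of the Minimax Theorem}\label{app:main}

\subsection{Preliminaries}
Fix $G$ as in Theorem \ref{thm:main}. We treat two cases together.
\begin{itemize}
\item \emph{Case V:} every element of $G$ has constant Jacobian determinant. Let $G_0$ be the subgroup with determinant $1$, and let $\fh$ be the space of divergence-free polynomial vector fields.
\item \emph{Case D:} some element has nonconstant Jacobian determinant. Let $G_0$ be the subgroup with positive determinant, and let $\fh$ be the space of all polynomial vector fields.
\end{itemize}
In both cases $G_0$ is normal in $G$. Limits of maps and vector fields are taken in $C^\infty_{\rm loc}$.

A \emph{layer field} is a vector field of the form
\begin{equation}\label{eq:layer}
f(\ell\cdot x)\,v\qquad\text{or, in Case D only,}\qquad f(\ell\cdot x)\,(v\cdot x)\,v,
\end{equation}
where $\ell,v$ are orthonormal and $f\in C^\infty(\R)$. It is \emph{monomial} if $f(z)=z^p$ for an integer $p\ge0$. A layer field $X$ preserves $\ell\cdot x$ and is complete. We call its time-one map $\exp(X)$ a \emph{layer}.

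Let $\fg$ be the set of velocities $\partial_tg_t|_{t=0}$ of families $g_t\in G_0$ that are smooth in $(t,x)$ and satisfy $g_0=\mathrm{id}$. Let $\bar\fg$ be its closure.

\begin{lemma}\label{lem:lie}
The monomial layer fields span $\fh$, and $\fh\subseteq\bar\fg$. Every finite composition of layers is a limit of elements of $G_0$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Spanning).} Every divergence-free polynomial field $X$ can be written as
\begin{equation}\label{eq:potential}
X=\sum_{i<d}\bigl((\partial_dH_i)\,\partial_i-(\partial_iH_i)\,\partial_d\bigr)
\end{equation}
with polynomials $H_i$. Indeed, choose $H_i$ with $\partial_dH_i=X_i$. The remainder is $u\,\partial_d$ with $\partial_du=0$, and it can be absorbed into $H_1$. Powers of linear forms span the polynomials, and taking $H_i$ to be such a power gives a multiple of a monomial field of the first type in \eqref{eq:layer}. Monomial fields of the second type have divergence $(\ell\cdot x)^p$, and these divergences span all polynomials. This proves the first claim.

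\textbf{Step 2 (A quadratic field).} Composing and reparametrizing families shows that $\fg$ is a vector space. Conjugating them shows that $\fg$ and $\bar\fg$ are invariant under pullback by $G$. If $g_t$ has velocity $X$, then $[X,Z]=\partial_t(g_t^*Z)|_{t=0}$, so $\bar\fg$ is a Lie algebra. It contains the affine fields in $\fh$.

For $\varphi\in G$ and $a\in\R^d$, write
\[
\varphi_a(x):=D\varphi(a)^{-1}\bigl(\varphi(a+x)-\varphi(a)\bigr)=x+B(x)+O(|x|^3),
\]
with $B$ homogeneous quadratic. The family $x\mapsto e^{-t}\varphi_a(e^t\varphi_a^{-1}(x))$ lies in $G_0$, and its velocity is $X=B+O(|x|^3)$. Hence
\[
B=\lim_{\epsilon\to0}\epsilon^{-2}X(\epsilon\,\cdot)\in\bar\fg.
\]

Suppose that $B(w)$ is a multiple of $w$ for all $a$ and $w$. Then each curve $t\mapsto\varphi(a+tw)$ has acceleration parallel to its velocity, so it lies in a line. A bijection of $\R^d$, $d\ge2$, that maps collinear points to collinear points is affine \cite[Section 2.6]{Berger}. A non-affine $\varphi$ therefore gives some $B$ and $w$ with $B(w)\notin\R w$.

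After a linear change of coordinates, the coefficient of $x_1^2\partial_2$ in $B$ is nonzero. Pull $B$ back by $\mathrm{diag}(\epsilon^2,\epsilon^4,\epsilon^3,\dots,\epsilon^3)$. This fixes $x_1^2\partial_2$ and multiplies every other quadratic monomial field by a positive power of $\epsilon$. Letting $\epsilon\to0$ gives $x_1^2\partial_2\in\bar\fg$.

\textbf{Step 3 (Higher degrees).} By symmetry $x_2^2\partial_1\in\bar\fg$. The identity
\[
\bigl[x_1\partial_2,[x_1\partial_2,[x_1^p\partial_2,\,x_2^2\partial_1]]\bigr]=-2(p+2)\,x_1^{p+1}\partial_2
\]
and rotation invariance give all monomial fields of the first type.

In Case D, choose $\varphi$ and $a$ with $\nabla\det D\varphi(a)\ne0$. Then $\nabla\cdot B$ is a nonzero linear form. Linear changes of coordinates produce every such form, and $\bar\fg$ already contains the divergence-free quadratic fields. So it contains all quadratic fields. The identity
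\[
[x_1^2\partial_1,\,x_1^px_2\partial_2]=p\,x_1^{p+1}x_2\partial_2
\]
now gives all monomial fields of the second type. Thus $\fh\subseteq\bar\fg$ in both cases.

\textbf{Step 4 (Layers).} Approximating $f$ by polynomials shows that every layer field $X$ lies in $\bar\fg$. Fix a ball and an order of differentiation. If $X'\in\fg$ is close enough to $X$, its flow exists on that ball up to time one, and it is close there to the flow of $X$ to the given order. Let $g_t\in G_0$ have velocity $X'$. Then $g_t$ is a consistent one-step method for $\dot x=X'(x)$, and its spatial derivatives are consistent methods for the variational equations. Hence the $N$-fold composition of $g_{1/N}$ converges to the time-one map of $X'$ on the ball, with derivatives. So each layer is a limit of elements of $G_0$. Continuity of composition finishes the proof.
\end{proof}

We next describe the information available at a point. Put $\kappa=k+1$, and let $j_\theta T$ be the Taylor polynomial of degree $\kappa$ of $z\mapsto T(\theta+z)$ at $z=0$. We call it a \emph{jet}. By \eqref{eq:problem}, it determines all that the sampler observes at $\theta$.

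Let $Y$ be the set of polynomial maps $y:\R^d\to\R^d$ of degree at most $\kappa$ such that
\[
\det Dy(z)=1+O(|z|^\kappa)\quad\text{in Case V},\qquad \det Dy(0)>0\quad\text{in Case D}.
\]
The elements with $y(0)=0$ form a closed subgroup of the Lie group of invertible jets. Its Lie algebra consists of the fields in $\fh$ of degree at most $\kappa$ that vanish at $0$. Thus $Y$ is an embedded submanifold of the space of coefficients. Its tangent space at $y$ consists of the jets of $X\circ y$, with $X\in\fh$ of degree at most $\kappa$. We give $Y$ the induced metric and volume.

The group $G_0$ acts on $Y^n$ by composition on the left. Let $Y^{(n)}\subset Y^n$ be the open set on which $y_1(0),\dots,y_n(0)$ are distinct. Its complement has volume zero.

\begin{lemma}\label{lem:noise}
For every compact $K\subset Y^{(n)}$ there is a smooth family $\psi_\omega\in G_0$, indexed by a neighborhood $\Omega$ of $0$ in some $\R^N$, such that $\psi_0=\mathrm{id}$ and $\omega\mapsto\psi_\omega^{-1}\by$ is a submersion from $\Omega$ to $Y^n$ for every $\by\in K$.
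\end{lemma}

\begin{proof}
The fields in $\fh$ span the tangent space of $Y^{(n)}$ at every point. This follows by Hermite interpolation of the components in Case D, and of the potentials in \eqref{eq:potential} in Case V. The tangent space is finite dimensional and $\fh\subseteq\bar\fg$, so $\fg$ spans it too. By compactness, finitely many elements of $\fg$ span it at every point of $K$. Compose the corresponding families, with one parameter each, and shrink $\Omega$.
\end{proof}

\subsection{Adaptive Evaluations}
Let $U$ be a manifold, let $\Omega\subseteq\R^N$ be open, and let $F:U\times\Omega\to Y$ be smooth. Let $\omega\in\Omega$ be random with continuous density $\chi$. For $\bu\in U^n$ put
\[
F_{\bu}(\omega)=(F(u_i,\omega))_{i\le n},\qquad \JJ_{\bu}=\det(DF_{\bu}DF_{\bu}^T)^{1/2},
\]
and define
\begin{equation}\label{eq:q}
q(\bu,\by)=\int_{\{F_{\bu}=\by,\ \JJ_{\bu}>0\}}\frac{\chi}{\JJ_{\bu}}\,\dd\mathrm{vol}.
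\end{equation}
For fixed $\bu$, the coarea formula \cite[Section 3.2]{Federer} says that $q(\bu,\cdot)$ is the density of $F_{\bu}(\omega)$ on the event $\{\JJ_{\bu}>0\}$. We need the same formula when $\bu$ is chosen adaptively.

\begin{lemma}\label{lem:coarea}
The function $q$ is lower semicontinuous. Suppose that $u_i=u_i(y_1,\dots,y_{i-1})$ are Borel functions, and define $y_i=F(u_i,\omega)$ recursively. Then for every Borel $\Theta\ge0$,
\[
\E\,\Theta(\by)\ge\int_{Y^n}\Theta(\by)\,q(\bu(\by),\by)\,\dd\by.
\]
\end{lemma}

\begin{proof}
The map $(\bu,\omega)\mapsto(\bu,F_{\bu}(\omega))$ is a submersion on the open set $\{\JJ_{\bu}(\omega)>0\}$. Take a partition of unity on this set, with compact supports in charts where the map is a projection. This expresses $q$ as a countable sum of nonnegative continuous functions, proving the first claim.

For fixed $y_1,\dots,y_i$, let $\JJ_i$ be the Jacobian formed from the first $i$ queries, and set
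\[
M_i(y_1,\dots,y_i)=\{\omega:F(u_b,\omega)=y_b\text{ for }b\le i,\ \JJ_i(\omega)>0\}.
\]
This is a submanifold of $\Omega$. Put $M_0=\Omega$ and $\JJ_0=1$. We claim that for every Borel $H\ge0$ on $\Omega$,
\begin{equation}\label{eq:induct}
\int_\Omega H\chi\,\dd\omega\ \ge\ \int_{Y^i}\int_{M_i(y_1,\dots,y_i)}\frac{H\chi}{\JJ_i}\,\dd\mathrm{vol}\ \dd y_1\cdots\dd y_i.
\end{equation}
This is trivial for $i=0$. On each $M_i$ the next query $u_{i+1}$ is constant. By the factorization of Gram determinants, the restriction of $F(u_{i+1},\cdot)$ to $M_i$ has Jacobian $\JJ_{i+1}/\JJ_i$. Discard the set where this Jacobian vanishes and apply the coarea formula on $M_i$. This gives \eqref{eq:induct} for $i+1$.

Finally take $i=n$ and $H(\omega)=\Theta(\by(\omega))$, which is constant on each $M_n$.
\end{proof}

\subsection{An Oracle with Independent Answers}

\begin{lemma}\label{lem:ideal}
Let $A\subset\R^d$ be a bounded Borel set and let $\epsilon\in(0,1)$. There are a random diffeomorphism $\Xi$ and random elements $S_h\in G_0$, $0<h<\frac14$, each taking countably many values, with the following properties.
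\begin{enumerate}
\item[(a)] For every $\theta$, the jet $j_\theta\Xi$ has a density $\nu(\theta,\cdot)$ on $Y$, and $\nu$ is lower semicontinuous.
\item[(b)] $\Prob(\Xi(\theta)\in A)\le\epsilon$ for every $\theta$.
\item[(c)] For any distinct $\theta_1,\dots,\theta_n$, the tuple $j_{\bth}S_h=(j_{\theta_i}S_h)_{i\le n}$ converges in law, as $h\to0$, to the law with density $\nu_n(\bth,\by):=\prod_i\nu(\theta_i,y_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose monomial layer fields $X_1,\dots,X_M$ whose span contains all fields in $\fh$ of degree at most $\kappa$. Let the last $d$ of them be $\partial_1,\dots,\partial_d$. Set
\[
\Xi(x)=\exp(t_MX_M)\circ\dots\circ\exp(t_1X_1)(x+\xi),\qquad(\xi,t)\sim\N(0,\sigma^2I_{d+M}).
\]
For each $\theta$, the map $(\xi,t)\mapsto j_\theta\Xi\in Y$ is real analytic and is a submersion at the origin. It is therefore a submersion almost everywhere. Formula \eqref{eq:q} with $n=1$ and Lemma \ref{lem:coarea} give (a). The last $d$ layers add an independent Gaussian vector, so
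\[
\Prob(\Xi(\theta)\in A)\le\mathrm{vol}(A)\,(2\pi\sigma^2)^{-d/2}.
\]
This gives (b) for large $\sigma$.

For (c), take an independent, uniformly distributed orthonormal frame $v_1,\dots,v_d$, and put $v_{d+1}=v_1$. Write the translation by $\xi$ as $d$ layers, the $b$th having $v=v_b$, $\ell=v_{b+1}$ and $p=0$. Given the frame, $\Xi$ is then a composition of $d+M$ layers $\exp(tX)$ with independent $\N(0,\sigma^2)$ coefficients $t$. Its law does not depend on the frame.

In each layer, replace the constant $t$ by $t^h(\ell\cdot x)$, using an independent copy of
\[
t^h(z)=\sum_{c\in\mathbb Z,\ |c|\le h^{-2}}t_c\,\beta_h(z/h-c-\upsilon).
\]
Here the $t_c$ are independent $\N(0,\sigma^2)$ variables, $\upsilon$ is independent and uniform on $[0,1]$, and $\beta_h\in C_c^\infty(0,1)$ equals $1$ on $[h,1-h]$. Call the resulting composition of layers $\tilde S_h$. For any $n$ distinct real numbers, with probability tending to one, $t^h$ is constant near each of them, with values given by $n$ different coefficients $t_c$.

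Compare $\tilde S_h$ with the experiment in which the frame is shared but each $\theta_i$ uses its own independent coefficients. In that experiment, the $n$ values of $\ell\cdot x$ entering any given layer are almost surely distinct:
\begin{itemize}
\item at layer $b<d$ they are $v_{b+1}\cdot\theta_i$, and $v_{b+1}$ is uniform on the sphere;
\item at layer $d$ they are $v_1\cdot\theta_i$ plus independent Gaussian variables;
\item at later layers the $n$ positions are independent and have densities.
\end{itemize}
By induction over the layers, the joint law of the frame and the $n$ jets converges in total variation to its law in this experiment. Hence $\tilde S_h$ satisfies (c).

Finally, fix a translation invariant metric for $C^\infty_{\rm loc}$ and a dense sequence in $G_0$. By Lemma \ref{lem:lie}, some element of the sequence lies within distance $h$ of $\tilde S_h$. Let $S_h$ be the first one. Then $j_{\bth}S_h-j_{\bth}\tilde S_h\to0$, which proves (c).
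\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The upper bound is Proposition \ref{prop:upper}(i). For the lower bound, fix a sampler, a bounded Borel set $A$, and $\epsilon\in(0,1)$.

\textbf{Step 1 (Reduction).} Restrict to $T\in G_0$, and reveal $y_i=j_{\theta_i}T$ at every point, including the last. We may assume that the $n$ points are distinct for every sequence of answers. Indeed, if the sampler proposes a point already visited, give it the recorded answer and visit instead the first unused point of a fixed infinite sequence. The original output is still among the $n$ visited points.

Let $P(T)$ be the probability that $T(\theta_i)\notin A$ for all $i\le n$. Testing on the set $T^{-1}(A)$ gives
\begin{equation}\label{eq:test}
\mathrm{TV}\bigl(\mathrm{Law}(\hat\theta),\post^T\bigr)\ge\pi(A)-1+P(T).
\end{equation}

Let $\zeta$ denote the seed together with $\theta_1,\dots,\theta_J$. Let $\dd\zeta$ be the product of the law of the seed and Lebesgue measure on distinct $J$-tuples. For fixed $\zeta$, the points are Borel functions $\bth(\by)$ of the answers, with $\theta_i$ depending only on $y_1,\dots,y_{i-1}$. Write $\by^{T,\zeta}$ for the answers produced by $T$. By \eqref{eq:problem},
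\[
P(T)=\int\Theta(\by^{T,\zeta})\,\dd\zeta,\qquad
\Theta(\by)=\prod_{i\le J}\mu(y_i(0))\det Dy_i(0)\ \prod_{i\le n}\mathbf 1\{y_i(0)\notin A\}.
\]

\textbf{Step 2 (Smoothing).} Fix a compact $K\subset Y^{(n)}$ and take $\psi_\omega$ from Lemma \ref{lem:noise}. Let $\omega$ be independent of $S_h$, with a smooth density $\chi_\delta$ supported in $\{|\omega|\le\delta\}\subset\Omega$. Consider
\[
T=\psi_\omega\circ S_h\in G_0.
\]
Condition on $S_h$ and apply Lemma \ref{lem:coarea} with $U=Y$, $F(u,\omega)=\psi_\omega u$ and $u_i=j_{\theta_i}S_h$. Writing $q_\delta$ for the function \eqref{eq:q}, we obtain
\begin{equation}\label{eq:smooth}
\sup_{T\in G_0}P(T)\ge\iint_K\Theta(\by)\ \E\bigl[q_\delta(j_{\bth(\by)}S_h,\by)\bigr]\,\dd\by\,\dd\zeta.
\end{equation}

Fix $\by\in K$ and put $\Lambda(\omega)=\psi_\omega^{-1}\by$. Let $\Delta(\omega,\by)$ be the volume Jacobian of $\psi_\omega^{-1}:Y^n\to Y^n$ at $\by$. The set $\{F_{\bu}=\by\}$ equals $\Lambda^{-1}(\bu)$. Differentiating the identity $\psi_\omega\Lambda(\omega)=\by$ shows that, on this set, the Jacobian of $\Lambda$ equals $\Delta\,\JJ_{\bu}$. Since $\Lambda$ is a submersion, the coarea formula gives, for every Borel $H\ge0$,
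\begin{equation}\label{eq:dual}
\int_{Y^n}q_\delta(\bu,\by)H(\bu)\,\dd\bu=\int\chi_\delta(\omega)\,\Delta(\omega,\by)\,H(\psi_\omega^{-1}\by)\,\dd\omega.
\end{equation}

\textbf{Step 3 (Limits).} In the integrand of \eqref{eq:smooth}, $\bth(\by)$ is a fixed tuple of distinct points. Lemma \ref{lem:ideal}(c), the lower semicontinuity of $q_\delta$, and \eqref{eq:dual} give
\[
\liminf_{h\to0}\E\bigl[q_\delta(j_{\bth(\by)}S_h,\by)\bigr]\ge\int\chi_\delta(\omega)\,\Delta(\omega,\by)\,\nu_n(\bth(\by),\psi_\omega^{-1}\by)\,\dd\omega.
\]
As $\delta\to0$, the lower limit of the right side is at least $\nu_n(\bth(\by),\by)$, because $\nu_n$ is lower semicontinuous and $\Delta(0,\by)=1$. Apply Fatou's lemma in \eqref{eq:smooth}, first in $h$ and then in $\delta$. Then let $K$ increase to $Y^{(n)}$. This yields
\[
\sup_{T\in G_0}P(T)\ge\iint_{Y^n}\Theta(\by)\prod_{i\le n}\nu\bigl(\theta_i(\by),y_i\bigr)\,\dd\by\,\dd\zeta.
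\]

\textbf{Step 4 (Evaluation).} Integrate over $y_n,\dots,y_{J+1}$ in this order. By Lemma \ref{lem:ideal}(b), each integration contributes a factor of at least $1-\epsilon$. For $i\le J$, integration over $(\theta_i,y_i)$ gives
\[
\E\int\mu(\Xi(\theta))\det D\Xi(\theta)\,\mathbf 1\{\Xi(\theta)\notin A\}\,\dd\theta=1-\mu(A).
\]
Hence $\sup_TP(T)\ge(1-\epsilon)^{Q+1}(1-\mu(A))^J$. Insert this in \eqref{eq:test} and let $\epsilon\to0$. Bounded sets suffice in the supremum \eqref{eq:eJ}, so the worst-case error is at least $e_J$.
\end{proof}

\section{Proofs for the Explicit Targets}

\subsection{Preliminaries}
Both lower bounds show that the sampler cannot produce a new value of the first coordinate $T^{(1)}$ while staying near the ridge. For $R\ge1$ and $\eta\in(0,1)$, define the \emph{escape event}
\[
\mathcal E=\bigl\{|T(\hat\theta)|\le R,\quad|T^{(1)}(\hat\theta)-T^{(1)}(\theta_i)|>\eta\ \text{ for all }i\le J\bigr\}.
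\]

\begin{lemma}\label{lem:escape}
Let $\mu,\pi$ be given by \eqref{eq:gauss}. Suppose that for all $R\ge1$ and $\eta,\epsilon\in(0,1)$, and all sufficiently large $\lambda$, there is a random $T\in\F(\lambda)$ such that $\Prob(\mathcal E)\le2\epsilon$ for every sampler with budget $(J,Q(\lambda),k)$. Then $\err(\F(\lambda);J,Q(\lambda),k)\to e_J$.
\end{lemma}

\begin{proof}
Let $A=\{z:z^{(1)}\ge c,\ |z|\le R\}$. Then
\[
\Prob(T(\hat\theta)\in A)\le1-\Phi(c-\eta)^J+2\epsilon.
\]
So the lower limit of the minimax error is at least $\pi(A)-1+\Phi(c-\eta)^J-2\epsilon$. Let $\epsilon,\eta\to0$ and $R\to\infty$, and use \eqref{eq:eJgauss} and Proposition \ref{prop:upper}(i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}}\label{app:depth}

\begin{proof}[Proof of (i)]
Fix $R,\eta,\epsilon$, and let all coefficients of $p_1,\dots,p_r$ be independent standard Gaussians. Write $a_i^j$ for the values \eqref{eq:feistel} at $\theta_i$. Put $b^j=a_n^j$ and $a_0^j=0$.

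If $|T(\hat\theta)|\le R$ and $\lambda\ge1$, then $|b^r|,|b^{r+1}|\le R$. Run \eqref{eq:feistel} backward. This gives a constant $K$, independent of $\lambda$ and of the sampler, such that outside an event of probability $\epsilon$, the event $\mathcal E$ implies
\begin{equation}\label{eq:K}
|b^j|\le K-1,\qquad|p_j'|\le K\ \text{ on }[b^j-1,b^j+1]\qquad(1\le j\le r).
\end{equation}

\textbf{Step 1 (Conditional variance).} Reveal the seed and $T(\theta_1),\dots,T(\theta_J)$, which are independent of the polynomials. Compute $\theta_1,\dots,\theta_J$ by running \eqref{eq:feistel} backward, and process the later points by running it forward. Whenever $p_j(a_i^j)$ is needed, reveal the derivatives of $p_j$ of orders $0,\dots,k$ at $a_i^j$. Since $|\det DT|=\sqrt\lambda$, this determines everything the sampler sees.

Each argument is a function of data revealed earlier. Just before $p_j(a_i^j)$ is revealed, the coefficient vector of $p_j$ is therefore conditionally Gaussian. Its covariance is the orthogonal projection onto the polynomials with zeros of multiplicity at least $k+1$ at $a_1^j,\dots,a_{i-1}^j$. One such polynomial is
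\[
z\mapsto\prod_{1\le i'<i}\Bigl(\frac{z-a_{i'}^j}{1+|a_{i'}^j|}\Bigr)^{k+1}.
\]
It has degree at most $D$, and its coefficients have $\ell^1$ norm, hence Euclidean norm, at most $1$.

Suppose that $|a_i^j|\le K$ and that $a_i^j$ is at distance at least $\delta/2$ from the earlier arguments of $p_j$, where $\delta\le1$. At $z=a_i^j$, each fraction above has modulus at least $\delta/(2K+4)$. So the conditional standard deviation of $p_j(a_i^j)$ is at least $(\delta/(2K+4))^D$.

\textbf{Step 2 (Accidents).} Put $N=n(r+1)$. We choose scales $\delta_0=\eta$ and $\delta_{l+1}\le\delta_l/2$ for $0\le l\le N$. An \emph{accident at scale $l$} occurs if, for some $i>J$ and $1\le j\le r$, both of the following hold:
\begin{itemize}
\item $|a_i^j|\le K$, and $|a_i^j-a_{i'}^j|\ge\delta_l/2$ for all $1\le i'<i$;
\item $|p_j(a_i^j)-a_{i'}^{j+1}+a_{i''}^{j-1}|\le(K+2)\delta_{l+1}$ for some $0\le i'<i$ and $1\le i''\le i$.
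\end{itemize}
Both $a_{i'}^{j+1}$ and $a_{i''}^{j-1}$ are known before $p_j(a_i^j)$ is revealed. By Step 1, an accident at scale $l$ has probability at most
\[
rn^3(K+2)\,\delta_{l+1}\bigl((2K+4)/\delta_l\bigr)^D.
\]
Choose the scales successively so that these bounds sum to at most $\epsilon$. Then take $\lambda$ so large that $R/\sqrt\lambda\le\delta_{N+1}$.

\textbf{Step 3 (Ordering).} Suppose that $\mathcal E$ and \eqref{eq:K} hold and that there is no accident. There are $N$ distances $|a_i^j-b^j|$ with $1\le i\le n$ and $0\le j\le r$. Hence for some $l\le N$, none of them lies in $(\delta_{l+1},\delta_l]$. For $0\le j\le r$ define
\[
\tau_j=\min\{i\ge1:|a_i^j-b^j|\le\delta_{l+1}\}.
\]
Put $\tau_{r+1}=0$, noting that $|a_0^{r+1}-b^{r+1}|\le R/\sqrt\lambda\le\delta_{l+1}$. The event $\mathcal E$ gives $\tau_r>J$.

Suppose that $1\le j\le r$ and $\tau_j>\max(J,\tau_{j+1})$. By the choice of $l$, the argument $a_{\tau_j}^j$ is at distance at least $\delta_l-\delta_{l+1}\ge\delta_l/2$ from the earlier arguments of $p_j$. Since $p_j(b^j)=b^{j+1}-b^{j-1}$, we also have
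\[
\bigl|p_j(a_{\tau_j}^j)-a_{\tau_{j+1}}^{j+1}+a_{\tau_{j-1}}^{j-1}\bigr|\le(K+2)\delta_{l+1}.
\]
This is an accident unless $\tau_{j-1}>\tau_j$. By induction,
\[
J<\tau_r<\tau_{r-1}<\dots<\tau_0\le J+Q+1.
\]
Thus $r\le Q$, contrary to the hypothesis. It follows that $\Prob(\mathcal E)\le2\epsilon$, and Lemma \ref{lem:escape} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
For fixed $\lambda$, the function $V_c(\theta)=-\log\post^T(\theta)$ is polynomial in $\theta$ and in the coefficient vector $c\in\R^{r(D+1)}$. Let $Z=\{(c,c'):V_c\equiv V_{c'}\}$.

Given finitely many points, consider the algebraic set of pairs $(c,c')$ for which $V_c$ and $V_{c'}$ agree at those points. In each irreducible component not contained in $Z$, pick a pair outside $Z$. Some new point separates all of these finitely many pairs. Adding it lowers the maximal dimension of such components. After $2r(D+1)+1$ points, none remains.

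The values at these points therefore determine $\post^T$. The sampler selects a consistent $c$ by a semialgebraic, hence Borel, rule and samples the corresponding density exactly.
\end{proof}

\subsection{Proof of Corollary \ref{cor:words}}\label{app:words}

\begin{proof}
Let $x,y,z$ be three distinct coordinates. For $D\ge2$ a power of two, we claim that the map $y\leftarrow y+tx^D$ lies in $\mathcal W_{D^2}$ for every $t\in\R$. For $D=2$ it is the identity or an affine conjugate of $\mathsf R$. The six successive updates
\begin{gather*}
z\leftarrow z+x^D,\qquad y\leftarrow y+tz^2,\qquad z\leftarrow z-2x^D,\\
y\leftarrow y+tz^2,\qquad z\leftarrow z+x^D,\qquad y\leftarrow y-2tz^2
\end{gather*}
restore $z$ and add $2tx^{2D}$ to $y$. They use at most $3D^2+3\le(2D)^2$ copies of $\mathsf R$, which proves the claim.

The polynomials $(x-i)^D$, $0\le i\le D$, span those of degree at most $D$. Hence $\mathcal C_{r,D}(\lambda)\subseteq\mathcal W_{2rD^3}$ for all $\lambda$. Take $r=Q+1$, and take a power of two $D\ge2$ between $(k+1)(J+Q)$ and $2(k+1)(J+Q)$. Theorem \ref{thm:depth}(i) and Proposition \ref{prop:upper}(i) give the result.
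\end{proof}

\subsection{Proof of Theorem \ref{thm:stiff}}\label{app:stiff}

\begin{proof}[Proof of (i)]
Distances between points are measured in the maximum norm. Fix $R,\eta,\epsilon$, and put $q=Q+1$ and $K=2R+4$. Every $g$ in \eqref{eq:ridge} is $K$-Lipschitz on the strip $|\theta^{(1)}|\le R+1$.

Take $\beta\in C_c^\infty((-1,1)^2)$ equal to $1$ on $[-\frac12,\frac12]^2$, and put $c=\gamma/(4\|\beta\|_{C^s})$. Define
\[
\delta_0=\frac\eta4,\qquad\eta_j=\frac{\epsilon c\,\delta_j^s}{q^3},\qquad\delta_{j+1}=\frac{\eta_j}{4K}.
\]
Then $\delta_{j+1}\le\delta_j/2$ and $\eta_{j+1}+2K\delta_{j+1}\le\eta_j$. With independent $U_{j,z}$ uniform on $[-1,1]$, set
\[
f(\theta)=\sum_{j=0}^Q\frac{c\,\delta_j^s}{q}\sum_{z\in\mathbb Z^2}U_{j,z}\,\beta(\theta/\delta_j-z).
\]
At each scale at most four bumps overlap, so the resulting $T$ lies in $\mathcal R_{s,\gamma}(\lambda)$.

When $\theta_i$ is visited, reveal all $U_{j,z}$ with $|\theta_i-\delta_jz|\le\delta_j$. These determine $f$ near $\theta_i$. In particular, they determine the likelihood $\rho_0^T(\theta_i)$ of an initial draw. Hence the unrevealed coefficients remain independent and uniform at every stage.

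Suppose that $i>J$ and that $\theta_i$ is farther than $2\delta_j$ from all earlier points. The coefficient of the nearest bump at scale $j$ is then unrevealed, and that bump equals $1$ at $\theta_i$. So the conditional probability that $|g(\theta_i)|\le\eta_j$ is at most $q\eta_j/(c\delta_j^s)=\epsilon/q^2$. By a union bound, with probability at least $1-\epsilon$, for all $i>J$ and $0\le j\le Q$,
\begin{equation}\label{eq:chain}
|g(\theta_i)|\le\eta_j\quad\Longrightarrow\quad|\theta_i-\theta_{i'}|\le2\delta_j\ \text{ for some }i'<i.
\end{equation}

Assume \eqref{eq:chain}, $|T(\hat\theta)|\le R$ and $R/\sqrt\lambda\le\eta_Q$. Then $|g(\theta_n)|\le\eta_Q$, so some earlier point lies within $2\delta_Q$ of $\theta_n$. If it is not an initial draw, then $|g|\le\eta_{Q-1}$ there and we can repeat the argument. The index decreases at each step, so we reach an initial draw within $q$ steps. The total displacement is at most $2\sum_j\delta_j\le\eta$, which also keeps the chain inside the strip. Thus $\mathcal E$ fails.

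It remains to check that $R/\sqrt\lambda\le\eta_Q$. Put $b=\epsilon c/(4Kq^3)$. Since $s\ge2$, we have $b\delta_{j+1}=b^2\delta_j^s\ge(b\delta_j)^s$, and so $\eta_Q\ge\delta_q\ge(b\delta_0)^{s^q}$. Using $s^L=\log\lambda$ and $Q\le L-\log L$, we get
\[
\log(1/\eta_Q)=O\bigl(L^{-\log s}\log L\bigr)\log\lambda=o(\log\lambda).
\]
The condition therefore holds for large $\lambda$, and Lemma \ref{lem:escape} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
Constants depend only on $s$, and $\lambda\ge1$. Draw $x\sim\N(m,1)$, which is the first marginal of $\post^T$. Put $u(y)=g(x,y)$. Then $\frac12\le u'\le\frac32$, and $u$ has a unique zero $y_*\in[x^2-\frac12,x^2+\frac12]$. The conditional density of the second coordinate is
\[
\sqrt{\lambda/2\pi}\ e^{-\lambda V/2},\qquad V=u^2-\tfrac2\lambda\log u'.
\]
One evaluation gives $V$ and its first $s-1$ derivatives. These differ from those of $u^2$ by $O(1/\lambda)$.

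Call $y$ \emph{good} if $V(y)\le C_0/\lambda$, where $C_0$ is a large constant. A good point is within $O(\lambda^{-1/2})$ of $y_*$. At any other point $\lambda u^2\ge C_0-2$, and $V'$ has the sign of $u$. For any fixed $\varrho_0>0$, a bounded number of bisection steps therefore gives either a good point or a point with $|u|\le\varrho_0$.

Suppose that $y$ is not good and $\varrho:=|u(y)|\le1$. Let $P$ be the Taylor polynomial of degree $s-1$, at $y$, of $\operatorname{sign}(V'(y))\sqrt V$. The function $h(t)=u(y+\varrho t)/\varrho$ has $|h(0)|=1$, bounded derivatives of orders $1,\dots,s$, and $|h^{(s)}|\le\varrho^{s-1}$. Also $V(y+\varrho t)/\varrho^2$ differs from $h^2$ by $O(1/(\lambda\varrho^2))$, together with its first $s-1$ derivatives. Since the square root is smooth near $1$, Taylor's theorem gives
\[
|P-u|\le\tfrac12C_1\Bigl(\varrho^s+\frac1{\lambda\varrho}\Bigr)\qquad\text{on }[y-4\varrho,y+4\varrho],
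\]
where $C_1\ge1$ does not depend on $C_0$ once $C_0$ is large.

Move to the leftmost minimizer $y'$ of $|P|$ on the interval with center $y$ and radius $3\sqrt{V(y)}$. This interval contains $y_*$ and lies in $[y-4\varrho,y+4\varrho]$. Hence
\[
\varrho':=|u(y')|\le C_1\Bigl(\varrho^s+\frac1{\lambda\varrho}\Bigr).
\]
If $y'$ is not good either, then $\lambda\varrho\varrho'\ge C_0-2$. For $C_0\ge2C_1+2$, this gives $\varrho'\le2C_1\varrho^s$, and so $2C_1\varrho'\le(2C_1\varrho)^s$.

Start from $\varrho_0=1/(4C_1)$. After $j$ steps without a good point, we have $\lambda^{-1/2}\le|u|\le2^{-s^j}$. A good point $y$ is therefore found within $L+O(1)$ evaluations.

Since $|u(\cdot)|\ge\frac12|\cdot-y_*|$, the conditional density is bounded by a constant multiple of the density of $\N(y,8/\lambda)$. Rejection sampling with this proposal succeeds with a fixed positive probability at each evaluation. At least $\log L-O(1)$ evaluations remain, so the failure probability tends to zero, uniformly over the class.
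\end{proof}

\end{document}
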